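\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{Potential-Based Intrinsic Motivation Without Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intrinsic rewards help an agent explore, but they can also change which policies are optimal. Potential-Based Intrinsic Motivation (PBIM), due to Forbes et al., prevents this with one correction at the end of each episode. The published proof constructs a potential, telescopes it, and checks a boundary condition. We give a three-sentence proof that does none of these things. The discounted PBIM rewards of an episode sum to zero, so those still to come exactly offset those already paid, which the agent can no longer affect. The proof applies at every time step, with random episode lengths and non-Markovian rewards. It also covers normalized PBIM and Generalized Reward Matching, and it shows that the theorem's hypothesis on future actions is needed only after the first time step.
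\end{abstract}

\section{Introduction}

Reinforcement learning agents facing sparse rewards are often given an intrinsic motivation (IM) bonus for exploring. An agent may then learn to collect the bonus and neglect its task. Forbes et al.~\cite{pbim} proposed PBIM as a remedy: pay the bonus as usual, and take back its discounted total on the last step. Their main guarantee \cite[Theorem~2]{pbim} is that PBIM preserves the optimal policies whenever no bonus depends on later actions.

Their proof, however, is indirect. It expresses the PBIM rewards as differences of a potential, and then applies a general theorem whose proof adds those differences up again. We show that this round trip can be removed. This note provides:

1. \textbf{A direct proof that PBIM preserves optimality.} It uses no potential, telescoping sum, Bellman equation, or earlier theorem. It shows that the difference in value between any two policies is preserved at every time step.

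2. \textbf{The same guarantee for the variants of PBIM}, by the same argument. This includes normalized PBIM without discounting, where the potential given in \cite{pbim} is undefined.

3. \textbf{An account of where the hypothesis on future actions matters.} It can be dropped when policies are compared from the start of the episode. A two-step example shows that it cannot be dropped at later times.

\section{Related Work}

Two lines of work bear on this note. Potential-based shaping supplies the existing proof, and reward redistribution supplies the idea closest to ours.

\subsection{Potential-Based Reward Shaping}

Ng et al.~\cite{ng} proved that adding $\gamma\Phi(s')-\Phi(s)$ to the reward preserves optimal policies, because it shifts all action values at a state by the same amount. Our proof also ends with a common shift. Devlin and Kudenko~\cite{devlin} let the potential vary with time, and Grze\'s~\cite{grzes} handled episodic tasks by making it vanish at termination.

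Forbes et al.~\cite{pbim} allowed potentials of arbitrary variables, subject to a boundary condition, and deduced the PBIM theorem from this. The theorem covers learned bonuses such as curiosity~\cite{pathak} and random network distillation~\cite{burda}. An extended version~\cite{grm} gives the same proof and introduces Generalized Reward Matching (GRM), which permits other repayment schedules. A later method~\cite{adops} handles bonuses that depend on future actions, using a different correction built from value functions. Lidayan et al.~\cite{lidayan} treat potentials on the whole learning history, again by telescoping.

\subsection{Reward Redistribution}

Arjona-Medina et al.~\cite{rudder} observed that moving reward between the steps of an episode, while keeping its total, preserves the policies that are optimal at time $0$. Their construction also includes a compensating final reward. Patil et al.~\cite{align} record that such processes have equal expected returns given any initial segment of the episode. In a related vein, Jenner et al.~\cite{jenner} show that conservative (path-independent) rewards on a transition graph preserve optimality.

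The idea of comparing whole episodes belongs to these works. Our contribution is to apply it to PBIM, and to obtain the guarantee of \cite{pbim} at all later times by cutting the episode in two.

\section{Main Results}

Section~\ref{comparing} fixes the setting and says what must be proved. For completeness it also includes the general sufficient condition of \cite{pbim}, which we do not use. Section~\ref{cancelling} contains the new proof. Theorems~\ref{boundary} and~\ref{main} are numbered as in \cite{pbim}.

\subsection{Comparing Policies at an Arbitrary Time Step}\label{comparing}

An episode of the environment $M$ has steps $0,\dots,N-1$, with actions $a_n$ and possibly random rewards $R_n$. The length $N$ is finite, but may be random and may depend on the actions. The shaped environment $M'$ has the same dynamics and pays $R_n+F'_n$. With discount factor $\gamma$, the returns from time $t$ are
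\begin{equation}
U_t=\sum_{n=t}^{N-1}\gamma^{n-t}R_n,
\qquad
U'_t=\sum_{n=t}^{N-1}\gamma^{n-t}(R_n+F'_n).
\end{equation}

A \emph{history} $h$ at time $t$ records everything that has happened, earlier training included, when the agent is about to choose $a_t$. In particular $t\le N-1$. A \emph{continuation} $\sigma$ is any rule for choosing $a_t,a_{t+1},\dots$. Since $M$ and $M'$ share their dynamics, a history and a continuation determine one expectation $\E_h^\sigma$ for both. The values are
\begin{equation}
V_M^\sigma(h)=\E_h^\sigma U_t,
\qquad
V_{M'}^\sigma(h)=\E_h^\sigma U'_t.
\end{equation}
Action values are a special case: $Q^\pi(h,a)$ is the value of the continuation $(a,\pi)$ that plays $a$ and then follows the policy $\pi$. As is implicit in \cite{pbim}, the expectations that appear are assumed finite.

Our goal is to show that every history $h$ has a number $c(h)$ with
\begin{equation}\label{shift}
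V_{M'}^\sigma(h)=V_M^\sigma(h)+c(h)\qquad\text{for all continuations }\sigma.
\end{equation}
Adding a constant does not change a set of maximizers. So Equation~\ref{shift} gives $M$ and $M'$ the same optimal policies at every history, within any class of policies. It also gives them the same maximizing actions for each $Q^\pi$ and for $Q^*=\sup_\pi Q^\pi$. These are the two descriptions of optimality used in \cite{pbim}.\footnote{For values conditioned only on a state or an observation, average Equation~\ref{shift} over the given distribution of the past. The shift is still the same for all continuations.}

\begin{thm}[Boundary Condition \cite{pbim}]\label{boundary}
Let $F'_n=\gamma\Phi_{n+1}-\Phi_n$ for arbitrary real random variables $\Phi_n$, and put $B_t=\gamma^{N-t}\Phi_N-\Phi_t$. If $\E_h^{(a,\pi)}B_t$ does not depend on $a$, then $Q_M^\pi(h,\cdot)$ and $Q_{M'}^\pi(h,\cdot)$ have the same maximizers. If $\E_h^\sigma B_t$ is a function of $h$ alone, then Equation~\ref{shift} holds.
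\end{thm}

\begin{proof}
Take expectations in
$U'_t-U_t=\sum_{n=t}^{N-1}\bigl(\gamma^{n+1-t}\Phi_{n+1}-\gamma^{n-t}\Phi_n\bigr)=B_t$.
\end{proof}

This is the usual telescoping argument \cite{grzes,pbim}, and we claim no novelty for it.

\subsection{Cancelling Future Bonuses Against Past Ones}\label{cancelling}

Let $F_n$ be any intrinsic reward. It may be random, learned, or dependent on the whole history. PBIM replaces it with
\begin{equation}\label{pbim}
F'_n=
\begin{cases}
F_n, & \text{if } n<N-1,\\[2pt]
-\sum_{i=0}^{N-2}\gamma^{i+1-N}F_i, & \text{if } n=N-1.
\end{cases}
\end{equation}
This definition divides by $\gamma$, so from now on $0<\gamma\le1$. The hypothesis is that of \cite{pbim}.

\begin{assumption}\label{agnostic}
No reward $F_n$ depends on the actions taken after step $n$.
\end{assumption}

Thus, given a history at time $t$, the choice of continuation does not affect $F_0,\dots,F_{t-1}$. Usually these are just numbers recorded in the history. We use only that their expectations are unaffected.

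\begin{thm}[Policy Invariance of PBIM \cite{pbim}]\label{main}
Under Assumption~\ref{agnostic}, the shaping reward of Equation~\ref{pbim} satisfies Equation~\ref{shift}. In particular, $M$ and $M'$ have the same optimal policies at every time step.
\end{thm}

\begin{proof}
The last case of Equation~\ref{pbim}, multiplied by $\gamma^{N-1}$, says that in every episode
\begin{equation}\label{zero}
\sum_{n=0}^{N-1}\gamma^nF'_n=0.
\end{equation}
Given a history $h$ at time $t\le N-1$, move the terms with $n<t$, for which $F'_n=F_n$, to the right:
\begin{equation}\label{cut}
\gamma^t\,(U'_t-U_t)=-\sum_{n=0}^{t-1}\gamma^nF_n.
\end{equation}
By Assumption~\ref{agnostic} the right side has the same expectation under every continuation from $h$, so dividing by $\gamma^t$ gives Equation~\ref{shift}.
\end{proof}

In words, the bonuses are a loan that must be repaid in full. Further borrowing gains the agent nothing, and its existing debt is the same whatever it does next.

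To see what has been saved, recall that the proof in \cite{pbim,grm} reaches the right side of Equation~\ref{cut}, divided by $\gamma^t$, in four stages. It defines a two-case potential from the intrinsic returns, identifies Equation~\ref{pbim} with its differences, telescopes them to $B_t$, and expands $B_t$ back into rewards. Here a rearrangement of the definition replaces all four. Moreover, the shift is found for all continuations at once, so we never have to compare the Q-functions of two policies that are not yet known to coincide.

Nor would the natural history-based potential, in the style of \cite{grzes,lidayan}, give a shorter proof. That potential is $\Phi_t=\gamma^{-t}\sum_{n<t}\gamma^nF'_n$. Checking that it vanishes at termination is exactly Equation~\ref{zero}, and one would still have to verify its differences and telescope them.

The proof used only that the discounted shaping rewards sum to zero and that those already paid cannot be changed. Both variants of PBIM have these properties.

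\begin{cor}[Normalization and Matching]
Under Assumption~\ref{agnostic}, Equation~\ref{shift} also holds for the following shaping rewards.
\begin{enumerate}
\item Normalized PBIM \cite{pbim}: Equation~\ref{pbim} with each $F_n$ replaced by $F_n-\bar F$, where $\bar F$ is computed from earlier training.
\item GRM \cite{grm,adops}: $F'_n=F_n-\sum_{i=0}^{n}\gamma^{i-n}m_{n,i}F_i$, where the weights $m_{n,i}$ do not depend on actions after step $n$, and $\sum_{n=i}^{N-1}m_{n,i}=1$ for each $i$.
\end{enumerate}
\end{cor}

\begin{proof}
The first part is Theorem~\ref{main} for the reward $F_n-\bar F$. For the second,
\[
\sum_{n=0}^{N-1}\gamma^nF'_n
=\sum_{i=0}^{N-1}\gamma^iF_i\Bigl(1-\sum_{n=i}^{N-1}m_{n,i}\Bigr)=0.
\]
Hence $\gamma^t(U'_t-U_t)=-\sum_{n<t}\gamma^nF'_n$, and no term on the right depends on $a_t,a_{t+1},\dots$.
\end{proof}

The first part includes $\gamma=1$. In \cite{pbim}, normalization is given a second potential containing $\bar F/(\gamma-1)$, which is undefined there.

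Finally, at $t=0$ there are no past bonuses, so Assumption~\ref{agnostic} plays no part.

\begin{cor}[Arbitrary Intrinsic Rewards]\label{start}
For any intrinsic reward, even one that depends on future actions, PBIM gives $U'_0=U_0$ in every episode. Hence $M$ and $M'$ have the same optimal policies at time $0$, under any criterion determined by the distribution of the return.
\end{cor}

\begin{proof}
The left side of Equation~\ref{zero} is $U'_0-U_0$.
\end{proof}

This is the return equivalence of \cite{rudder}, with discounting. It gives a guarantee at time $0$ for the future-dependent bonuses left open in \cite{pbim}, where empowerment~\cite{mohamed} is the main example.

\section{Worked Demonstration}

We close with an exact example showing that Corollary~\ref{start} does not extend to later times.

\subsection{A Two-Step Environment}

Let $N=2$ and $\gamma=1$. Step $0$ has a single action, with $R_0=0$. At step $1$ the agent either finishes its task, for $R_1=1$, or quits, for $R_1=0$. Violate Assumption~\ref{agnostic} by setting $F_0=2$ if the agent goes on to finish, and $F_0=0$ otherwise. PBIM pays $F'_0=F_0$ and $F'_1=-F_0$, giving these returns.

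\begin{center}
\begin{tabular}{lrrrr}
\toprule
$a_1$ & $U_0$ & $U'_0$ & $U_1$ & $U'_1$\\
\midrule
finish & $1$ & $1$ & $1$ & $-1$\\
quit   & $0$ & $0$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

\subsubsection{Discussion}

At time $0$ both environments prefer finishing, as Corollary~\ref{start} requires. At time $1$ the shaped environment prefers quitting, because quitting retroactively erases the debt. So $M$ has a policy that is optimal at every time step, while $M'$ has none. Assumption~\ref{agnostic} therefore cannot be removed from Theorem~\ref{main}.

\section{Conclusion}

The PBIM theorem follows from its defining equation once that equation is read as a zero sum and cut at the current time step. The same argument handles normalization and reward matching, and it isolates the one place where dependence on future actions matters.

Like the original theorem, these results concern optimal policies and say nothing about the speed of learning. Since all the repayment schedules considered here preserve every difference in value, choosing among them calls for an analysis of the learning algorithm itself.

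\end{document}
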